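# In-Sample and Out-of-Sample Fit: Their Joint Distribution from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator that maximizes a criterion fits the estimation sample better than the population parameter does, and tends to fit a new sample worse. Hansen (2007) found the joint limit distribution of these two discrepancies. We give a simpler proof of his theorem. The Taylor remainder is absorbed into a scalar that multiplies the quadratic term, so that the square can be completed exactly. One inequality then yields the expansions of both the estimator and the in-sample fit. The proof uses no first-order condition, no expansion of the score, no inverse of a random matrix, and no preliminary rate of convergence. It also applies to non-differentiable criteria and approximate maximizers.

*Keywords:* Extremum Estimation, Overfitting, Out-of-Sample Likelihood, Quadratic Approximation.

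## 1 Introduction

A model is usually fitted to one sample and put to work on another. Theorem 1 of Hansen (2007) describes how its performance in the two samples is linked: the random amount by which estimation improves the fit in the first sample returns, with a negative coefficient, in the second. The result reappears in Hansen (2010), and Hansen and Dumitrescu (2022) study estimation under the same out-of-sample objective. We work from the 2007 text.

Our contribution is a simpler proof of this theorem. It uses only Taylor's theorem in one variable, the diagonalization of a symmetric matrix, and the Slutsky and continuous mapping theorems.

A regression shows what has to be proved. Let $y_t=x_t^{\mathrm T}\beta_0+\varepsilon_t$, let the criterion be minus half the sum of squared residuals, and suppose that both samples have size $n$ and satisfy $\sum x_tx_t^{\mathrm T}=nI_k$. Write $s$ and $r$ for the values of $n^{-1/2}\sum x_t\varepsilon_t$ in the two samples. Twice the in-sample gain from replacing $\beta_0$ with $\beta_0+u/\sqrt n$ is

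$$F(u)=2s^{\mathrm T}u-|u|^2 .$$

The maximum is $|s|^2$, attained at $u=s$. At that point twice the out-of-sample gain is $2r^{\mathrm T}s-|s|^2$.

For a general criterion, $F$ is only approximately quadratic, and the work lies in showing that its maximizer, $h$, is still close to $s$. In suitable coordinates Taylor's theorem gives the exact formula $F(u)=2s^{\mathrm T}u-c_u|u|^2$, where the *scalar* $c_u$ tends to one whenever $u/\sqrt n$ tends to zero. With $c=c_h$, the fact that $F(h)\ge F(s)$ gives

$$0\le |ch-s|^2=|s|^2-cF(h)\le |s|^2-cF(s)\xrightarrow{p}0. \tag{1}$$

This line shows at once that $h-s$ and $F(h)-|s|^2$ vanish. The theorem follows by substitution, as in the regression.

The argument relates to earlier ones as follows.

- *Score expansions.* Hansen's proof follows the textbook treatment of extremum estimators, see Amemiya (1985) and Newey and McFadden (1994). It invokes the first-order condition, expands the score vector, inverts the resulting random Hessian, and substitutes into Taylor expansions of the two criteria. For a vector parameter, the score expansion requires an integral remainder or a separate intermediate point for each coordinate. We keep the expansion of the criterion, which that proof needs in any case, and replace the rest with (1).

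- *Comparison arguments.* We borrow the idea of comparing the estimator with the maximizer of a quadratic and completing the square, see Pollard (1984, Chapter VII), Sherman (1993), and van der Vaart (1998, Theorem 5.23). In those proofs the remainder is additive and is discarded once $h$ is known to be bounded in probability. They therefore have two stages, first a rate and then an expansion. The upper bound in (1) involves $h$ only through $c$, so the first stage disappears.

- *Bracketing.* The closest antecedent is Spokoiny (2012, Theorem 3.1 and Corollaries 3.3–3.4). He encloses the criterion, on a neighborhood, between two quadratics with shrunken and stretched curvature, maximizes both, and bounds the errors by the gap between the maxima. The idea of moving the remainder into the curvature is thus already in his work, and (1) can be read as a pointwise version of his bounds. Using the exact curvature at just two points removes the brackets, the choice of their radius, and the estimate of the gap. His construction gives finite-sample bounds, which we do not seek.

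- *Convexity.* Hjort and Pollard (1993) also avoid a preliminary rate, by means of two lemmas on convex random functions. Neither lemma is needed for (1).

## 2 Theoretical Results

Let the non-random function $Q(\theta)$ have a unique maximizer, $\theta_0$, on $\Theta\subset\mathbb R^k$. The estimator $\hat\theta_x$ maximizes a sample criterion $Q(\mathcal X,\theta)$ over $\Theta$, where $\mathcal X=(X_1,\dots,X_n)$. The evaluation sample $\mathcal Y$ has size $m$ and is distributed as $(X_1,\dots,X_m)$. The in-sample and out-of-sample fits are

$$T_{x,x}=Q(\mathcal X,\hat\theta_x)-Q(\mathcal X,\theta_0),\qquad T_{y,x}=Q(\mathcal Y,\hat\theta_x)-Q(\mathcal Y,\theta_0).$$

Primes denote derivatives in $\theta$, and a bar denotes division by the sample size. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The normalized scores are

$$s=n^{-1/2}Q'(\mathcal X,\theta_0),\qquad r=m^{-1/2}Q'(\mathcal Y,\theta_0).$$

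**Assumption 1** *There is an open neighborhood $N\subset\Theta$ of $\theta_0$ such that, as $n\to\infty$:*

*(i) $\bar Q(\mathcal X,\theta)\xrightarrow{p}Q(\theta)$ uniformly on $N$;*

*(ii) $Q(\mathcal X,\cdot)$ is twice continuously differentiable on $N$, and $\bar Q''(\mathcal X,\theta)\xrightarrow{p}-\mathcal I(\theta)$ uniformly on $N$;*

*(iii) $\mathcal I$ is continuous on $N$, and $\mathcal I_0=\mathcal I(\theta_0)$ is positive definite;*

*(iv) $s\xrightarrow{d}\mathrm N_k(0,\mathcal J_0)$.*

These are Hansen's conditions.[^1] They carry over to $\mathcal Y$ as $m\to\infty$. His theorem also relies on two conditions that are not listed in his Assumption 1. The samples are independent, as his abstract states, and the estimator is treated as consistent. We record both, the second in a form from which consistency will be derived.

**Assumption 2** *(i) $\mathcal X$ and $\mathcal Y$ are independent or, more generally, $s$ and $r$ converge jointly in distribution to independent limits as $n,m\to\infty$.*

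*(ii) With probability tending to one, $\hat\theta_x$ lies in a fixed compact set $K$, with $\theta_0\in K\subset\Theta$, on which $Q$ is continuous and $\bar Q(\mathcal X,\cdot)\xrightarrow{p}Q$ uniformly.*

**Theorem 1 (Hansen, 2007)** *Let Assumptions 1 and 2 hold, and let $m/n\to\pi\in[0,\infty)$ as $n\to\infty$. Then*

$$2\begin{pmatrix}T_{x,x}\\ T_{y,x}\end{pmatrix}\xrightarrow{d}\begin{pmatrix}Z_1^{\mathrm T}\Lambda Z_1\\ 2\sqrt\pi\,Z_1^{\mathrm T}\Lambda Z_2-\pi Z_1^{\mathrm T}\Lambda Z_1\end{pmatrix}.$$

*Here $Z_1$ and $Z_2$ are independent $\mathrm N_k(0,I_k)$ vectors, and $\Lambda$ is the diagonal matrix of eigenvalues of $\mathcal I_0^{-1}\mathcal J_0$.*

The proof is in the Appendix. The criterion need not be additive or concave, and $\mathcal J_0$ may be singular.

**Remark.** Assumption 2(ii) asks for no more than the consistency that Hansen uses. Under Assumption 1, $Q$ is continuous on $N$, because along a subsequence it is almost surely a uniform limit of continuous functions. For a consistent estimator, any closed ball in $N$ centered at $\theta_0$ therefore serves as $K$. The condition is automatic if the maximization is confined to such a ball. It is also automatic in the usual setting of a compact $\Theta$, a continuous $Q$, and uniform convergence on $\Theta$.

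Neither part of Assumption 2 can be omitted, whatever the method of proof.

**Example 1** *Let $X_i$ be iid $\mathrm N(0,1)$, let $\Theta=\mathbb R$, and let $Q(\mathcal X,\theta)=-\frac12\sum(X_i-\theta)^2$, so that $\theta_0=0$ and $\mathcal I_0=\mathcal J_0=1$. If $\mathcal Y=\mathcal X$, then $T_{y,x}\ge0$, whereas the limit in Theorem 1 has a negative mean. So (i) cannot be omitted.*

*For (ii), add $n^4\varphi(\theta-n)$ to the criterion, where $\varphi$ is smooth, vanishes outside $(-1,1)$, and has $\varphi(0)=1$. On any bounded set the added term is eventually zero, so Assumption 1 still holds. But evaluation at $\theta=n$ gives $T_{x,x}\ge n^4-n^3/2+n\sum X_i$, which diverges in probability.*

### 2.1 The Likelihood Case

For a log-likelihood, $2T_{x,x}$ and $2T_{y,x}$ are the in-sample and out-of-sample likelihood ratio statistics. Regular, correctly specified models satisfy the information matrix equality, which makes $\Lambda=I_k$. We obtain the limit in Hansen's Theorem 2.

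**Corollary 2** *If $\mathcal I_0=\mathcal J_0$ in Theorem 1, then*

$$2(T_{x,x},T_{y,x})\xrightarrow{d}\bigl(|Z_1|^2,\;2\sqrt\pi\,Z_1^{\mathrm T}Z_2-\pi|Z_1|^2\bigr).$$

The first coordinate is the $\chi^2_{(k)}$ limit of Wilks (1938). Like the asymptotic normality of $\hat\theta_x$, it is a consequence of (1) and is not used in the proof.

### 2.2 Extensions

Hansen remarks, without proof, that differentiability can be relaxed. A proof based on the first-order condition must then be replaced, whereas (1) only acquires an $o_p(1)$ term. The next result could also be reached by the two-stage comparison arguments cited in the Introduction.

**Theorem 3** *Let $\theta_0$ be interior to $\Theta$, let $\mathcal I_0$ be symmetric and positive definite, and let $m/n\to\pi\in[0,\infty)$. Let $s$ and $r$ be random vectors that converge jointly in distribution to independent $\mathrm N_k(0,\mathcal J_0)$ vectors. Suppose that, for every random sequence $d_n\xrightarrow{p}0$,*

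$$Q(\mathcal X,\theta_0+d_n)-Q(\mathcal X,\theta_0)=\sqrt n\,s^{\mathrm T}d_n-\tfrac n2\,d_n^{\mathrm T}\mathcal I_0d_n+o_p(1+n|d_n|^2),$$

*and likewise with $(\mathcal Y,m,r)$ in place of $(\mathcal X,n,s)$. If $\hat\theta_x\xrightarrow{p}\theta_0$ and $Q(\mathcal X,\hat\theta_x)\ge\sup_\Theta Q(\mathcal X,\cdot)-o_p(1)$, then the conclusion of Theorem 1 holds.*

## 3 Concluding Remarks

The score and comparison proofs each need an expansion of the criterion and, in addition, a separate device to control the estimator: a second expansion in one case and a rate argument in the other. We have shown that the expansion of the criterion is enough, provided that its remainder is kept as a scalar factor. The preliminary consistency argument is the standard one, and we claim no simplification of it.

## References

Amemiya, T. (1985): *Advanced Econometrics*. Harvard University Press, Cambridge, MA.

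Hansen, P. R. (2007): "In-Sample and Out-of-Sample Fit: Their Joint Distribution and its Implications for Model Selection and Model Averaging," working paper, Stanford University, version of November 25.

——— (2010): "A Winner's Curse for Econometric Models: On the Joint Distribution of In-Sample Fit and Out-of-Sample Fit and its Implications for Model Selection," working paper, Stanford University.

Hansen, P. R., and E.-I. Dumitrescu (2022): "How Should Parameter Estimation Be Tailored to the Objective?," *Journal of Econometrics*, 230, 535–558.

Hjort, N. L., and D. Pollard (1993): "Asymptotics for Minimisers of Convex Processes," working paper, arXiv:1107.3806.

Newey, W. K., and D. McFadden (1994): "Large Sample Estimation and Hypothesis Testing," in *Handbook of Econometrics*, vol. 4, chap. 36. North-Holland, Amsterdam.

Pollard, D. (1984): *Convergence of Stochastic Processes*. Springer, New York.

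Sherman, R. P. (1993): "The Limiting Distribution of the Maximum Rank Correlation Estimator," *Econometrica*, 61, 123–137.

Spokoiny, V. (2012): "Parametric Estimation. Finite Sample Theory," *Annals of Statistics*, 40, 2877–2909.

van der Vaart, A. W. (1998): *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Wilks, S. S. (1938): "The Large-Sample Distribution of the Likelihood Ratio for Testing Composite Hypotheses," *Annals of Mathematical Statistics*, 9, 60–62.

## A Appendix of Proofs

Relations between random quantities are asserted on events whose probability tends to one.

**Proof of Theorem 1.** We may suppose that $m\to\infty$.[^2]

*Preliminaries.* Since $\hat\theta_x\in K$ maximizes the sample criterion,

$$0\le Q(\theta_0)-Q(\hat\theta_x)\le2\sup_K|\bar Q(\mathcal X,\cdot)-Q|\xrightarrow{p}0.$$

For each $\epsilon>0$, the continuous function $Q(\theta_0)-Q$ is positive on the compact set $\{\theta\in K:|\theta-\theta_0|\ge\epsilon\}$, and hence bounded away from zero there. So $\hat\theta_x\xrightarrow{p}\theta_0$.

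The symmetric matrix $\mathcal I_0^{-1/2}\mathcal J_0\mathcal I_0^{-1/2}$ is similar to $\mathcal I_0^{-1}\mathcal J_0$, so it equals $U\Lambda U^{\mathrm T}$ for an orthogonal $U$. Writing the parameter as $\theta_0+\mathcal I_0^{-1/2}U\theta$ preserves the assumptions and both fits. We may therefore take

$$\theta_0=0,\qquad\mathcal I_0=I_k,\qquad(s,r)\xrightarrow{d}(\Lambda^{1/2}Z_1,\Lambda^{1/2}Z_2). \tag{2}$$

*The expansion.* Put $F(u)=2\{Q(\mathcal X,u/\sqrt n)-Q(\mathcal X,0)\}$, and let $u$ be any random sequence with $u/\sqrt n\xrightarrow{p}0$. Taylor's theorem for $t\mapsto F(tu)$ gives $F(u)=2s^{\mathrm T}u+u^{\mathrm T}\bar Q''(\mathcal X,\tilde\theta)u$ for some $\tilde\theta$ between $0$ and $u/\sqrt n$. Hence

$$F(u)=2s^{\mathrm T}u-c_u|u|^2,\qquad c_u\xrightarrow{p}1. \tag{3}$$

Indeed, the equation defines $c_u$ (take $c_u=1$ if $u=0$), and by Assumption 1(ii)–(iii),

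$$|c_u-1|\le\sup_{\theta\in N}\|\bar Q''(\mathcal X,\theta)+\mathcal I(\theta)\|+\sup_{|\theta|\le|u|/\sqrt n}\|\mathcal I(\theta)-I_k\|\xrightarrow{p}0.$$

The same expansion holds with $(\mathcal Y,m,r)$ in place of $(\mathcal X,n,s)$.

*The inequality.* Let $h=\sqrt n\,\hat\theta_x$. Both $h/\sqrt n$ and $s/\sqrt n$ tend to zero in probability, so (3) applies to $h$ and to $s$. Put $c=c_h$. Since $c>0$ and $h$ maximizes $F$,

$$0\le|ch-s|^2=|s|^2-cF(h)\le|s|^2-cF(s)=\{1-c(2-c_s)\}\,|s|^2\xrightarrow{p}0.$$

As $c\xrightarrow{p}1$ and $s=O_p(1)$, it follows that

$$h=s+o_p(1)\qquad\text{and}\qquad2T_{x,x}=F(h)=|s|^2+o_p(1).$$

*The limit.* Apply (3) for $\mathcal Y$ at $u=\sqrt m\,\hat\theta_x=\sqrt{m/n}\,h$. This gives

$$2T_{y,x}=2\sqrt{\tfrac mn}\,r^{\mathrm T}h-\{1+o_p(1)\}\tfrac mn|h|^2=2\sqrt\pi\,r^{\mathrm T}s-\pi|s|^2+o_p(1).$$

The result now follows from (2) by the continuous mapping and Slutsky theorems. ∎

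**Proof of Theorem 3.** Change coordinates to obtain (2), and define $F$ and $h$ as before. If $u/\sqrt n\xrightarrow{p}0$, the assumed expansion reads $F(u)=2s^{\mathrm T}u-|u|^2+\delta_u(1+|u|^2)$ with $\delta_u\xrightarrow{p}0$. Setting $c_u=1-\delta_u$, we have

$$F(u)=2s^{\mathrm T}u-c_u|u|^2+\delta_u,$$

and likewise for $\mathcal Y$. Since $F(h)\ge F(s)-o_p(1)$, we find, with $c=c_h$,

$$0\le|ch-s|^2=|s|^2-c\{F(h)-\delta_h\}\le|s|^2-cF(s)+o_p(1)=o_p(1).$$

Thus $h=s+o_p(1)$ and $F(h)=|s|^2+o_p(1)$. The last step of the preceding proof then applies, with one additional $o_p(1)$ term. ∎

[^1]: We correct two misprints. Hansen (2007) calls $\mathcal I_0$ negative definite, although it is the limiting Hessian, $-\mathcal I_0$, that has this property at a maximum. His Theorem 1 also prints $T_{x,y}$ for $T_{y,x}$.

[^2]: Otherwise $\pi=0$. Every subsequence has a further subsequence along which $m$ either diverges or is constant, so only constant $m$ remains to be treated. In that case $\mathcal Y$ has a fixed distribution and $Q(\mathcal Y,\cdot)$ is continuous at $\theta_0$, so $\hat\theta_x\xrightarrow{p}\theta_0$ gives $T_{y,x}\xrightarrow{p}0$, as required. The arguments for consistency and for $T_{x,x}$ do not involve $m$.
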